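\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{\sc Theorem}[section]
\newtheorem{proposition}[theorem]{\sc Proposition}

\title{A Short Proof of the Corrected Convergence Rate for Opinion Dynamics with Increasing Self-Confidence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the convergence theorem for Wang's model of increasing self-confidence, with one truth and zero initial self-confidence.
For a fixed network in which every learner has a path to the truth, the rate was stated as $O(t^{-\nu})$, where $\nu$ is the spectral gap.
That statement fails on a path of four agents.
The exact worst-case rate is $t^{-\nu}(\log t)^{m-1}$ for an explicit multiplicity $m$, except in the trivial network where the learners hear only the truth.
Our upper bound rests on the element-wise inequality $I+X\le e^X$ for non-negative matrices, and it gives $O(t^{-\nu})$ on every network where that bound is true.
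We also give short proofs of Wang's theorems for periodic networks in which every learner hears the truth in each period, and for a fixed number of uniformly sampled neighbors per learner.
In the latter case we obtain the almost-sure bound $O(t^{-1/n})$ for $n$ agents.
\end{abstract}

\section{Introduction}
In this paper, we simplify and correct the analysis of the opinion dynamics model of Wang~\cite{wang}, in which an agent's weight on its own opinion grows with every opinion it hears.
The key observation is that all the matrices involved are non-negative, so their product can be bounded entry by entry as if they were numbers.
After presenting the model and the related works, we prove the main theorem, on fixed networks, in Section~\ref{sec:fixed}.
Section~\ref{sec:changing}, which is independent of it, treats changing networks, and Section~\ref{sec:conclusion} sums up.

The model is a variant of DeGroot's repeated averaging~\cite{degroot} in which the weights given to neighbors decay.
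It describes the expected beliefs in Gaussian learning without recall, for which Wang and Chazelle~\cite{wangchazelle} proved a polynomial rate when every agent hears the truth at bounded intervals.
Uribe and Jadbabaie~\cite{uribe} studied how fast such weights may decay in log-linear social learning.

The central question is how fast the learners approach a static agent, the truth.
The main theorem of~\cite[Theorem 2.1]{wang} says that if the graph is fixed and every learner has a path to the truth, then the spectral gap $\nu$ is positive and the error is $O(t^{-\nu})$.
This rate cannot be proved as stated: on a directed path of four agents, $\nu=1$ and the error has order $(\log t)/t$.
Under the same hypotheses, we prove that $\nu>0$ and that the error is $O(t^{-\nu}(\log t)^{m-1})$, with $m$ defined in Section~\ref{sec:matrix}.
The bound is attained on each such graph in which some learner listens to a learner.
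Hence the original rate holds exactly when $m\le1$, which includes the case of strongly connected learners.

\subsection{The Model}
There are $n\ge2$ agents with real opinions $x_i(t)$, $t=0,1,2,\dots$; vector opinions are handled one coordinate at a time.
Agent 1 is the truth, and we translate so that $x_1(t)=0$ for all $t$.
The other agents are the learners.
At time $t$, learner $i$ listens to its set $N_i(t)$ of out-neighbors in a directed graph $G(t)$, which may have self-loops.
Its self-confidence $w_i$ and its opinion evolve by
\begin{equation}\label{eq:model}
\begin{aligned}
w_i(t+1)&=w_i(t)+|N_i(t)|,\\
w_i(t+1)\,x_i(t+1)&=w_i(t)\,x_i(t)+\sum_{j\in N_i(t)}x_j(t).
\end{aligned}
\end{equation}
A learner with no neighbors does not move.
As in~\cite{wang}, we take $w_i(0)=0$.

\subsection{Relation to the Original Proof}
The proof in~\cite{wang} derives a matrix product from the partial sums of the opinions, excludes eigenvalues on the unit circle by diagonal dominance, and estimates the product on each Jordan block.
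The error is in the estimate following its equation (16), which neglects the growth caused by the nilpotent part of a block.

As motivation, Wang replaces the matrix by a number and bounds the resulting product by an exponential~\cite[equation (12)]{wang}.
Our proof starts from that calculation and observes that it is valid for the matrix itself.
No change of basis is then needed, and no product has to be estimated on a block.
The ingredients are classical.
Term-by-term comparison with the exponential series is a familiar device, used for instance in~\cite[Lemma 2]{henriksen}, and our argument for $\nu>0$ is the usual one for absorbing Markov chains~\cite{kemeny}.

\subsection{Relation to P\'olya Urns}
The same matrix products give the mean of a balanced P\'olya urn, and their logarithmic factors are well known there and in networks of reinforced processes~\cite{yang}.
In particular, the corrected rate could be deduced from the asymptotics of Janson~\cite[Lemmas 5.1--5.4]{janson16}, who also compares these products with matrix exponentials in the limit.
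That route uses the Jordan decomposition, Stirling's formula in the complex plane, and Cauchy's estimates.
A later version~\cite{janson25} expands the product in powers of each nilpotent part and estimates the coefficients.
Those arguments allow negative entries.
For the order of magnitude in the present model, inequality~\eqref{eq:key} below replaces their product estimates.

\subsection{Dynamics in Matrix Form}\label{sec:matrix}
We write $x(t)=(x_2(t),\dots,x_n(t))^T$ for the opinions of the learners, $\xi$ for the all-one vector, and $\|\cdot\|$ for the infinity norm of a vector or matrix.
Inequalities are element-wise.
Inequalities between non-negative matrices can be multiplied, and $0\le X\le Y$ implies $\|X\xi\|=\|X\|\le\|Y\|$.

Suppose $G(t)=G$ is fixed and each learner $i$ has $d_i=|N_i|\ge1$ neighbors.
Let $M$ be the matrix indexed by the learners whose $(i,j)$ entry is $1/d_i$ if $j\in N_i$ and $0$ otherwise.
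Since $w_i(t)=td_i$, the rule~\eqref{eq:model} reads
\begin{equation}\label{eq:matrix}
(t+1)\,x(t+1)=t\,x(t)+Mx(t).
\end{equation}
Let $\rho$ be the spectral radius of $M$.
With a self-loop at the truth, the random walk matrix of $G$ is block triangular with diagonal blocks $1$ and $M$.
The spectral gap of~\cite{wang}, which is one minus the second largest modulus of its eigenvalues, is therefore $\nu=1-\rho$.

Finally, let $\mu$ be the monic polynomial of least degree such that $\mu(M)M=0$.
This is the minimal polynomial of $M$, with one factor $z$ removed if $M$ is singular, so its roots are eigenvalues of $M$.
We define $m$ as the multiplicity of $\rho$ as a root of $\mu$.

\section{Truth Seeking in a Fixed Network}\label{sec:fixed}
In this section, the graph is fixed. We first show why a logarithm must appear in the statement.
Take the path $4\to3\to2\to1$ and $x(0)=\xi$.
Summing~\eqref{eq:model} gives $t\,x_i(t)=\sum_{s=0}^{t-1}x_{i-1}(s)$, so for $t\ge1$,
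\[
x_2(t)=0,\qquad x_3(t)=\frac1t,\qquad x_4(t)=\frac{1+h_t}{t},
\]
where
\[
h_t:=\sum_{s=1}^{t-1}\frac1s=\log t+O(1).
\]
Here $M$ is nilpotent and $\nu=1$, yet the error is not $O(t^{-1})$.
The correct statement is as follows.

\begin{theorem}\label{th:fixed}
Let $G$ be fixed, and suppose that every learner has a path to the truth.
Then $\nu>0$, and there is a constant $C$ depending only on $G$ such that
\[
\|x(t)\|\le C\,t^{-\nu}(\log t)^{m-1}\,\|x(0)\|\qquad(t\ge2).
\]
\end{theorem}

The only outside fact we use is the solution of a scalar differential equation with constant coefficients.
If $\mu(d/d\tau)f=0$, then $f$ is a linear combination of the functions $\tau^je^{\lambda\tau}$, where $\lambda$ is a root of $\mu$ and $j\ge0$ is less than its multiplicity.
(Induct on the degree: apply the claim for $\mu(z)/(z-\lambda)$ to $f'-\lambda f$, and integrate $(e^{-\lambda\tau}f)'$.)

\begin{proof}
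The $i$-th row sum of $M^{n-1}$ is the probability that the random walk on $G$ started at $i$ avoids the truth for $n-1$ steps.
It is less than 1, since some path of length at most $n-1$ leads from $i$ to the truth.
Thus $\rho^{n-1}\le\|M^{n-1}\|<1$, and $\nu>0$.

By~\eqref{eq:matrix}, $x(1)=Mx(0)$, and step $s\ge1$ multiplies the vector $s\,x(s)$ by $I+M/s$.
Hence $t\,x(t)=Q_t\,x(0)$ with $Q_t$ as below.
Since $M\ge0$, the exponential series gives $0\le I+M/s\le e^{M/s}$, and so
\begin{equation}\label{eq:key}
0\le Q_t:=M\prod_{s=1}^{t-1}\Bigl(I+\frac Ms\Bigr)\le Me^{h_tM}.
\end{equation}

The matrix $F(\tau):=Me^{\tau M}$ satisfies $\mu(d/d\tau)F=\mu(M)Me^{\tau M}=0$, so its entries are combinations of the functions $\tau^je^{\lambda\tau}$ above.
As $|\lambda|\le\rho$, either $\operatorname{Re}\lambda<\rho$, or $\lambda=\rho$ and $j\le m-1$.
Therefore $\|F(\tau)\|=O(\tau^{m-1}e^{\rho\tau})$ for $\tau\ge1$, and by~\eqref{eq:key},
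\[
\|x(t)\|\le\frac{\|F(h_t)\|}{t}\,\|x(0)\|=O\bigl(t^{\rho-1}(\log t)^{m-1}\bigr)\,\|x(0)\|.\qedhere
\]
\end{proof}

The theorem gives $O(t^{-\nu})$ whenever $m\le1$.
This holds if $M$ is diagonalizable, as it is when the edges between learners are undirected, since $M$ is then similar to a symmetric matrix.
It also holds if the learners induce a strongly connected graph.
Indeed, by the Perron--Frobenius theorem~\cite[Chapter 8]{horn}, the spectral radius of a non-negative matrix is an eigenvalue, and a simple one if the matrix is irreducible.
We note, without using it, that $m$ can be read off the graph.
For $\rho>0$, Rothblum's index theorem~\cite{rothblum} identifies $m$ as the largest number of strongly connected components of learners that lie on one directed path and whose blocks in $M$ have spectral radius $\rho$.

We now check that the correction gives up nothing, by showing that the bound is tight on each graph.
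If $M=0$, then $m=0$ and $x(t)=0$ for $t\ge1$, so assume $M\ne0$.
Then $m\ge1$: if $\rho>0$, it is a non-zero eigenvalue of $M$, and if $\rho=0$, the minimal polynomial is $z^k$ with $k\ge2$.

First, \eqref{eq:key} loses only a constant factor.
Comparing power series gives $e^{X}\le(I+X)\cosh X$ for $X\ge0$.
Apply this to the commuting matrices $X=M/s$, and use $\|M\|\le1$ and $\cosh u\le e^{u^2/2}$:
\begin{equation}\label{eq:reverse}
\|F(h_t)\|\le\|Q_t\|\prod_{s\ge1}\cosh\frac1s\le e^{\pi^2/12}\,\|Q_t\|\le3\,\|Q_t\|.
\end{equation}
Next, write $\mu(z)=(z-\rho)^mg(z)$.
Expanding $e^{\tau(M-\rho I)}$ and using $\mu(M)M=0$, we get
\[
g(M)F(\tau)=e^{\rho\tau}\sum_{j=0}^{m-1}\frac{\tau^j}{j!}\,(M-\rho I)^jg(M)M.
\]
The term $j=m-1$ is non-zero because $\mu$ has least degree.
Thus $\|F(\tau)\|=\Omega(\tau^{m-1}e^{\rho\tau})$ as $\tau\to\infty$.
For $x(0)=\xi$ we have $t\,\|x(t)\|=\|Q_t\|$, so~\eqref{eq:reverse} and Theorem~\ref{th:fixed} establish

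\begin{proposition}\label{prop}
Under the hypotheses of Theorem~\ref{th:fixed}, if $M\ne0$ and $x(0)=\xi$, then $\|x(t)\|=\Theta(t^{-\nu}(\log t)^{m-1})$.
In particular, the error is $O(t^{-\nu})$ for all initial opinions if and only if $m\le1$.
\end{proposition}

The logarithm is not confined to acyclic graphs.
For three agents with $N_2=\{1,2\}$ and $N_3=\{2,3\}$, we have $\mu(z)=(z-\frac12)^2$, and the worst-case error has order $t^{-1/2}\log t$.

\section{Changing Networks}\label{sec:changing}
In this section, we prove the other two theorems of~\cite{wang} directly from~\eqref{eq:model}, without the influence indicator used there.
For $0<a\le1$, the inequality $1-u\le e^{-u}$ gives
\begin{equation}\label{eq:scalar}
p_k(a):=\prod_{s=1}^k\Bigl(1-\frac as\Bigr)\le(k+1)^{-a}.
\end{equation}
For $0<a<1$ we also have $p_k(a)=\Theta(k^{-a})$, since $\log(1-a/s)=-a/s+O(s^{-2})$.

\subsection{Periodic Graphs}
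Suppose that $G(t+T)=G(t)$ for all $t$.
Let $d_i=\sum_{t=0}^{T-1}|N_i(t)|$ be the number of opinions that learner $i$ hears in a period, and let $d_{\max}=\max_{i\ge2}d_i$.
The following is~\cite[Theorem 3.2]{wang} with an explicit constant.

\begin{theorem}\label{th:periodic}
If the graphs have period $T$ and every learner listens to the truth at least once per period, then
\[
\|x(t)\|\le(t/T)^{-1/d_{\max}}\,\|x(0)\|\qquad(t\ge1).
\]
For every $T\ge1$ and $d_{\max}\ge2$, some such system attains this order.
\end{theorem}

\begin{proof}
Each update is a convex combination, so $\|x(t)\|$ never increases.
Put $E_k=\|x(kT)\|$.
Of the $d_i$ opinions that learner $i$ hears in the $k$-th period, one is $0$ and the others have modulus at most $E_{k-1}$.
Summing~\eqref{eq:model} over this period gives
\begin{equation}\label{eq:period}
kd_i\,|x_i(kT)|\le(k-1)d_i\,E_{k-1}+(d_i-1)E_{k-1}=(kd_i-1)E_{k-1}.
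\end{equation}
Hence $E_k\le p_k(1/d_{\max})E_0$, and the bound follows from~\eqref{eq:scalar} with $k=\lfloor t/T\rfloor$.

For tightness, take $n=d_{\max}$ and $x(0)=\xi$.
Let every learner listen to all $n$ agents when $T$ divides $t$, and to nobody otherwise.
Then~\eqref{eq:period} is an equality, so $E_k=p_k(1/d_{\max})=\Theta(k^{-1/d_{\max}})$.
Monotonicity gives the same order at the intermediate times.
\end{proof}

The restriction in the tightness claim is necessary: if $d_{\max}=1$, the error vanishes after one period.

\subsection{Random Graphs}
Now let each learner $i$ sample a fixed number $d_i$ of neighbors at every step, where $1\le d_i\le n$.
Wang~\cite[Theorem 3.3]{wang} obtains almost-sure convergence at a polynomial rate, and observes an exponent close to $1/n$ in simulations.
A supermartingale gives this exponent directly.
Supermartingales of this kind are standard; see~\cite{abrahamsson} for another model with a stubborn agent.

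\begin{theorem}\label{th:random}
Suppose that, given the past, $N_i(t)$ is a uniformly random set of $d_i$ of the $n$ agents, for every learner $i$ and time $t$.
Then almost surely $\|x(t)\|=O(t^{-1/n})$, with a random implied constant.
\end{theorem}

\begin{proof}
Let $S(t)=\sum_{i\ge2}|x_i(t)|$, and let $\mathcal F_t$ be generated by the graphs before time $t$.
Since $w_i(t)=td_i$, the rule~\eqref{eq:model} gives
\[
(t+1)S(t+1)\le tS(t)+\sum_{i=2}^n\frac1{d_i}\sum_{j\in N_i(t)}|x_j(t)|.
\]
Each agent belongs to $N_i(t)$ with conditional probability $d_i/n$, so the double sum has conditional mean $(n-1)S(t)/n$.
Thus
\[
\mathbb E[S(t+1)\mid\mathcal F_t]\le\Bigl(1-\frac1{n(t+1)}\Bigr)S(t),
\]
and $S(t)/p_t(1/n)$ is a non-negative supermartingale.
Such a process almost surely has a finite limit~\cite{williams}, and so is almost surely bounded.
The claim follows from $\|x(t)\|\le S(t)$ and~\eqref{eq:scalar}.
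\end{proof}

If $x(0)\ge0$ and $x(0)\ne0$, both displayed inequalities are equalities.
Then $\mathbb ES(t)=p_t(1/n)S(0)$, so $\mathbb E\|x(t)\|=\Theta(t^{-1/n})$ whatever the degrees are.
This accounts for the slopes measured in~\cite{wang}.

\section{Conclusion}\label{sec:conclusion}
For a fixed network in which the truth is reachable from every learner, one element-wise inequality bounds the dynamics by a matrix exponential at time $\log t+O(1)$.
In the worst case over initial opinions, the comparison loses at most a factor of 3.
It proves Wang's rate $O(t^{-\nu})$ wherever that rate is true, and it supplies the exact logarithmic correction elsewhere.
Under Wang's hypotheses, the periodic and random theorems follow by summing the update rule over a period and over the learners, respectively.

\end{document}
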